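# Free Rotations and Linear Path Compression in Search Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Chawla and Kalai showed that an on-line search tree is constant competitive if all of its rotations are free [BCK02]. This paper asks which rotations can be given away without changing the model. A *right turn* converts a left path, of any length and anywhere in the tree, into a right path. We show that long right turns pay for themselves. If they are mixed with $r$ arbitrary rotations on an $n$-node tree, their total length is $O(n+r)$, however many there are.

We give two consequences. First, dynamic optimality is equivalent to dynamic optimality with free long right turns. Second, any $m$ path compressions performed in postorder on an $n$-node tree have total length $O(n+m)$. This settles the postorder problem posed by Hart and Sharir in 1986. The proof embeds search trees in a space of plane polygons and obtains a potential function from the symplectic area of that space.

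## 1 Introduction

The dynamic optimality conjecture asks for an on-line binary search tree whose cost is within a constant factor of the best off-line algorithm [ST85]. A ratio of $O(\log\log n)$ is achievable [DHIP07], and splay trees come close to it [CHH+26]. Blum, Chawla and Kalai [BCK02] divide the problem into choosing a good tree and paying for the rotations that reach it. They solve the first part with an algorithm that has *dynamic search-optimality*: its search cost is within a constant factor of the total off-line cost.

Iacono [Iac13] suggests attacking the second part by looking for structure in the way successive trees differ. For such a plan, one needs to know which large restructurings are affordable. We study perhaps the simplest one.

Let $x_1<\dots<x_k$, with $k\ge2$, be a *left path*, meaning that each $x_j$ is the left child of $x_{j+1}$. There are two natural ways to bring $x_1$ to the top of this path with $k-1$ right rotations.

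- A *right turn* of length $k$ makes $x_1,\dots,x_k$ a right path.
- A *right lift* of length $k$ rotates $x_1$ upward $k-1$ times, so that $x_2,\dots,x_k$ remain a left path.

Left turns and left lifts are the mirror images. Lifts are not affordable: moving $1,2,\dots,n$ in turn to the top of a left path takes $\Theta(n^2)$ rotations [AM78]. Our main result is that turns are.

**THEOREM 1.1.** *Suppose $r$ arbitrary rotations and $m$ right turns are performed, in any order, on any $n$-node binary tree. Then the turns have total length $O(n+r+m)$. If every turn has length at least $k_0=40000$, the total length is at most $20n+10r$, regardless of $m$.*

Sundar [Sun92] proved upper bounds with an inverse-Ackermann factor $\alpha(n)$ for sequences of right-directed operations. He also showed that, for every fixed length, the number of turns can be superlinear if single right rotations are not counted. So the dependence on $r$ cannot be dropped. Nor can we allow turns in both directions, since a left turn undoes a right turn.

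A right turn is the binary-tree form of a path compression. Hart and Sharir [HS86] proved that *generalized* compressions, which may skip nodes, have maximum total length $\Theta(n\alpha(n))$ in postorder. They asked whether ordinary compressions in postorder are linear. Linear bounds are known under additional restrictions, notably the "rising roots" condition on where the compressions end [Luc90, BST95, LN97]; see also [Pet08]. To our knowledge, the best bound for the unrestricted problem has retained the factor $\alpha(n)$. We remove it in Theorem 4.2.

We do not prove dynamic optimality. We show that, unlike the unrestricted free rotations of [BCK02], free long right turns can always be paid for afterwards.

The idea of the proof is as follows. The number of right rotations minus the number of left rotations is not a function of the current tree, because some cycles consist of three right and two left rotations. We place the trees in a continuous space in which all of these cycles enclose the same nonzero area. A line integral then cancels the discrepancy and gives a true potential function. This space also contains a shortcut for each turn, along which the line integral is only $o(k)$.

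The geometric ingredients are borrowed. The polygons are those of Conway and Coxeter [CC73], with Penner's coordinates [Pen87]. Their area form is related to that of circle diffeomorphisms in [OT15, SWW24], and our "slides" are the diamond shears of [SWW24]. The five-cycle discrepancy is a relative of the central extension in [FS10]. The action on a Hilbert space is that of Nag and Sullivan [NS95], and Lemma 2.2 is a version of McMullen's bounded primitive for the Weil–Petersson form [McM00]. Our contribution is the potential function built from them. We prove the facts we need directly.

## 2 A Potential Function for Turns

In this section we construct a potential that distinguishes turns from lifts. We write $\Delta\Phi$ for the change in $\Phi$ caused by an operation, and put $E(k)=9\sqrt{k}\,\ln k$.

**THEOREM 2.1.** *For every $n$ there is a real function $\Phi$ on the binary search trees with keys $1,\dots,n$ such that:*

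1. *every rotation has $|\Delta\Phi|\le10$;*
2. *every right turn of length $k$ has $|\Delta\Phi-2(k-1)|\le2E(k)$;*
3. *every left or right lift of length $k$ has $|\Delta\Phi|\le2E(k)$.*

### 2.1 Structural preliminaries

We identify a search tree with a triangulation of the convex polygon with vertices $0,\dots,n+1$. A node $b$ whose subtree holds the keys strictly between $a$ and $c$ corresponds to the triangle $abc$. A rotation flips the diagonal of a quadrilateral $a<b<c<d$. It is a right rotation if it replaces $ac$ by $bd$, and a left rotation otherwise.

Write $[u,w]$ for the determinant of two vectors in $\mathbb R^2$. A *configuration* is a sequence $v_0,\dots,v_{n+1}\in\mathbb R^2$ with
$$[v_a,v_b]>0\ \ (a<b),\qquad [v_j,v_{j+1}]=1,\qquad [v_0,v_{n+1}]=1 .$$
We extend it by $v_{j+n+2}=-v_j$, so that $[v_j,v_{j+1}]=1$ for all integers $j$. Let $M$ be the space of configurations modulo linear maps of determinant 1. Put $\lambda_{ab}=|[v_a,v_b]|$. Any four plane vectors satisfy
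$$[p,u][w,r]-[p,w][u,r]+[p,r][u,w]=0. \tag{1}$$
In particular, $\lambda_{ac}\lambda_{bd}=\lambda_{ab}\lambda_{cd}+\lambda_{bc}\lambda_{da}$ whenever $a,b,c,d$ are in cyclic order.

For any triangulation $T$, the numbers $\ln\lambda_{ab}$ on its diagonals are global coordinates identifying $M$ with $\mathbb R^{n-1}$. To see this, fix $v_0$ and $v_{n+1}$ and fill in the triangles $a<b<c$ from the root down, using
$$v_b=(\lambda_{bc}v_a+\lambda_{ab}v_c)/\lambda_{ac}.$$
We represent the tree $T$ by the point $z_T\in M$ at which every diagonal of $T$ has $\lambda=1$.

Let $\delta=(\delta v_j)$ be a tangent vector to the set of configurations. Let $X_j$ be the linear map sending $v_j$ to $\delta v_j$ and $v_{j+1}$ to $\delta v_{j+1}$. It has trace zero, because $[v_j,v_{j+1}]$ is constant. The difference $X_j-X_{j-1}$ has trace zero and kills $v_j$. Hence there is a number $\kappa_j(\delta)$ with
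$$(X_j-X_{j-1})w=\kappa_j(\delta)\,[v_j,w]\,v_j\quad\text{for all } w. \tag{2}$$
Define
$$N(\delta)=\sum_{j=0}^{n+1}|\kappa_j(\delta)|\,|v_j|^2,\qquad \omega(\delta,\delta')=\sum_{j=0}^{n+1}\kappa_j(\delta)\,[v_j,\delta'v_j].$$
We will use $N$ as a speed and $\omega$ as an area form. The value of $N$ depends on which configuration represents a point of $M$, and we may choose the best one.

### 2.2 Slides

Take four *corners* $a,b,c,d$ in cyclic order. They cut the vertices into four blocks, each of which includes its two end corners. The *slide* on $abcd$ for time $\tau$ multiplies $v_a,v_c$ by $e^{\tau}$ and $v_b,v_d$ by $e^{-\tau}$. Each block moves by the linear map determined by its two corners.

These four maps have determinant 1, and each preserves the cone between its corners. So the result is again a configuration, and $\lambda$ is unchanged for any two vertices in a common block. The diagonal $\lambda_{ac}$ is multiplied by $e^{2\tau}$, and $\lambda_{bd}$ by $e^{-2\tau}$. If $abcd$ is the quadrilateral around a diagonal of $T$, then the slide changes only that diagonal's coordinate.

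**LEMMA 2.1.** *If $\sigma$ is the velocity of the slide on $abcd$, then for every $\delta$,*
$$\omega(\sigma,\delta)=2\,\delta\ln\frac{\lambda_{ab}\lambda_{cd}}{\lambda_{bc}\lambda_{da}} .$$

*Proof.* We have $\kappa_j(\sigma)=0$ except at the corners. Let $u$ be the vector at a corner, and let $p$ and $r$ be the previous and next corner vectors in the extended sequence. Suppose $u$ is scaled by $e^{\epsilon\tau}$, where $\epsilon=\pm1$.

The derivative of $[p,r]$ along the slide is $-2\epsilon[p,r]$. By (2), and since the $X_j$ have trace zero, it also equals $\kappa\,[p,u][u,r]$. Thus at this corner
$$\kappa=-\frac{2\epsilon\,[p,r]}{[p,u][u,r]} . \tag{3}$$
Applying (1) with $w=\delta u$ gives
$$\kappa\,[u,\delta u]=2\epsilon\left(\frac{[\delta u,r]}{[u,r]}-\frac{[p,\delta u]}{[p,u]}\right).$$
Summing over the four corners proves the lemma. ∎

The next lemma is proved in Section 3. What matters is that its constant does not depend on $n$.

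**LEMMA 2.2.** *The expression $\omega$ defines a 2-form on $M$, and there is a 1-form $\beta$ on $M$ such that:*

1. *$\oint_{\partial S}\beta=\int_S\omega$ for every piecewise smooth disc $S$ in $M$;*
2. *$|\beta(\delta)|\le\frac34N(\delta)$, for every choice of representing configuration.*

Let $u_0,\dots,u_{k+1}$ be vertices in cyclic order, where $u_0$ need not be the smallest. Suppose a triangulation $T$ contains the sides of this subpolygon and triangulates it by the fan of diagonals from $u_0$. The *fan move* of length $k$ replaces this fan by the fan from $u_{k+1}$, giving a triangulation $T'$. A rotation is a fan move of length 2.

**LEMMA 2.3.** *The slide on $u_0u_1u_ku_{k+1}$ for time $\frac12\ln k$ takes $z_T$ to $z_{T'}$. Along it, $\left|\int\beta\right|\le3\sqrt{2k}\,\ln k$.*

*Proof.* Let $w_0,\dots,w_{k+1}$ be the vectors at these vertices, read in order from the extended sequence. At $z_T$ we have $[w_0,w_j]=1$ for $j\ge1$ and $[w_j,w_{j+1}]=1$. Hence $w_{j+1}=w_j-w_0$ for $1\le j\le k$. So $w_1,\dots,w_k$ lie on an affine line, $[w_1,w_k]=k-1$, and $[w_1,w_{k+1}]=k$.

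After the slide, $[w_1,w_{k+1}]=[w_k,w_{k+1}]=1$. The vectors $w_1,\dots,w_k$ are still collinear, so $[w_j,w_{k+1}]=1$ for all $1\le j\le k$. Every triangle outside the subpolygon lies within one block and keeps its values of $\lambda$. We have therefore reached $z_{T'}$.

Now fix a moment during the slide. Choose the representative in which $w_0$ and $w_k$ lie on the coordinate axes, and rescale the axes so that $w_1\perp w_{k+1}$. The angles between successive corners are then $\varphi,\frac\pi2-\varphi,\varphi,\frac\pi2-\varphi$, where
$$\tan^2\varphi=\frac{[w_0,w_1][w_k,w_{k+1}]}{[w_1,w_k][w_0,w_{k+1}]}=\frac1{k-1}.$$
By (3), each corner contributes $2/(\sin\varphi\cos\varphi)=2k/\sqrt{k-1}\le2\sqrt{2k}$ to $N(\sigma)$. So $|\beta(\sigma)|\le6\sqrt{2k}$ throughout. Multiplying by the duration gives the bound. ∎

### 2.3 The potential

By Lemma 2.3, each rotation corresponds to a path in $M$, and the inverse rotation to the reversed path. Give right rotations the sign $+1$ and left rotations the sign $-1$.

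**LEMMA 2.4.** *There is an absolute constant $\zeta\ge(\ln2)^2$, and for each $n$ a function $\Phi$ on trees, such that every rotation has*
$$\Delta\Phi=\mathrm{sign}+\frac1\zeta\int\beta ,$$
*where the integral is along the path of the rotation.*

*Proof.* We must choose $\zeta$ so that the right side sums to zero around every cycle of rotations. The rotation graph is the graph of a convex polytope, the associahedron, whose two-dimensional faces are squares and pentagons [Lee89]. It is enough to check these faces.

A square flips two diagonals that do not lie in a common triangle. Its signs sum to zero, and its four paths bound a coordinate square in $M$. Neither diagonal is a side of the other's quadrilateral, so $\omega$ vanishes on this square by Lemma 2.1. Hence $\oint\beta=0$.

A pentagon runs through the five triangulations of a five-sided subpolygon. Call its vertices $0,1,2,3,4$ in increasing order. Its sides, and all diagonals outside it, keep $\lambda=1$. In the remaining coordinates $x=\lambda_{02}$ and $y=\lambda_{03}$ we have
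$$\lambda_{13}=\frac{1+y}{x},\qquad\lambda_{14}=\frac{1+x+y}{xy},\qquad\lambda_{24}=\frac{1+x}{y}.$$
Lemma 2.1, applied to the corners $0123$, gives $\omega=-\,d\ln x\wedge d\ln y$. The cycle
$$\{02,03\}\to\{13,03\}\to\{13,14\}\to\{24,14\}\to\{24,02\}\to\{03,02\}$$
consists of three right rotations followed by two left rotations. In the $(x,y)$ plane it visits $(1,1),(2,1),(3,2),(2,3),(1,2)$. It runs counterclockwise around the region in which all five diagonals have $\lambda\ge1$.

Let $\zeta$ be the area of this region in logarithmic coordinates. The region contains $[1,2]^2$, so $\zeta\ge(\ln2)^2$. The signs sum to $1$ and $\oint\beta=-\zeta$, as required. ∎

Since $3\sqrt2/(\ln2)^2<9$, the slide of Lemma 2.3 satisfies
$$\left|\frac1\zeta\int\beta\right|\le E(k). \tag{4}$$

A fan move can also be carried out by $k-1$ rotations. For $j=k,k-1,\dots,2$, replace the diagonal $u_0u_j$ by $u_{j-1}u_{k+1}$. Let $s$ be the sum of the signs of these rotations.

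**LEMMA 2.5.** *There is a number $a_k$, depending only on $k$, such that every fan move of length $k$, in a tree of any size, has $|\Delta\Phi-s-a_k|\le E(k)$.*

*Proof.* Follow the $k-1$ rotations from $z_T$ to $z_{T'}$ and return along the slide. This loop lies in the copy of $\mathbb R^{k-1}$ obtained by keeping $\lambda=1$ on the sides of the subpolygon and on the diagonals outside it.

Use the fan from $u_0$ as coordinates on this slice. In these coordinates the loop depends only on $k$. By Lemma 2.1, so does the restriction of $\omega$. Neither description involves the outside of the subpolygon, or which of $u_0,\dots,u_{k+1}$ is smallest. By Lemma 2.2, the number $a_k=\frac1\zeta\oint\beta$ therefore depends only on $k$.

Summing Lemma 2.4 over the rotations gives $\Delta\Phi=s+a_k+\frac1\zeta\int_{\rm slide}\beta$. Now apply (4). ∎

*Proof of Theorem 2.1.* Part 1 follows from Lemma 2.4 and (4), since $1+E(2)<10$.

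Turns and lifts are all fan moves. They differ only in where the cyclic list $u_0,\dots,u_{k+1}$ begins.

| Order of the vertices | The fan move is | $s$ |
|---|---|---|
| $u_0<u_1<\dots<u_{k+1}$ | a right turn | $k-1$ |
| $u_{k+1}<u_0<\dots<u_k$ | the inverse of a right lift | $-(k-1)$ |
| $u_1<\dots<u_{k+1}<u_0$ | a left lift | $-(k-1)$ |

To check the last column, sort the corners $u_0,u_{j-1},u_j,u_{k+1}$ as $a<b<c<d$. The removed diagonal $u_0u_j$ is $ac$ in the first row and $bd$ in the other two.

By Lemma 2.5, parts 2 and 3 will follow once we show that
$$|a_k-(k-1)|\le E(k). \tag{5}$$
We get this from the quadratic example for lifts. Fix $k$, and start from a left path on $n$ nodes. In round $j$, node $j$ is at the bottom of a left path on $j,\dots,n$, and we rotate it to the top of that path. Group the $n-j$ rotations of the round into right lifts of length $k$, with fewer than $k$ rotations left over.

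The total number of lifts is $L\ge n(n-1)/(2(k-1))-n$. Each changes $\Phi$ by $k-1-a_k$, up to an error of $E(k)$. The final tree is a right path, which is $n-1$ rotations away from the initial tree. By part 1,
$$L\,\bigl(|k-1-a_k|-E(k)\bigr)\le10n+10nk .$$
Since $a_k$ does not depend on $n$, letting $n\to\infty$ proves (5). ∎

## 3 Constructing the 1-Form

In this section we prove Lemma 2.2. We attach a positive operator $Q$ to each point of $M$, and show that $N$ and $\omega$ both describe the derivative of $Q$. The form $\beta$ is then given by a trace. We write $\|\cdot\|_1$ for the trace norm.

### 3.1 The operator of a polygon

Let $\mathcal H$ be the space of real functions on $\mathbb R/2\pi\mathbb Z$, modulo constants, for which
$$\|f\|^2=\sum_{m\ge1}m|\hat f_m|^2=c\iint\frac{(f(s)-f(t))^2}{\sin^2((s-t)/2)}\,ds\,dt$$
is finite. The second equality is Parseval's identity, with an absolute constant $c$.

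The coordinates $x_m=\sqrt m\,\hat f_m$ identify $\mathcal H$ with complex $\ell^2$, which we regard as a real Hilbert space. Let $J$ be multiplication by $i$ in these coordinates. For Lipschitz $f$ and $h$, the number $\langle Jf,h\rangle$ is a fixed multiple of $\int f\,dh$.

Given a configuration, let $\gamma$ be the piecewise linear curve with $\gamma(2\pi j/(n+2))=v_j$, and let $g=2\arg\gamma$. Since $[\gamma,\gamma']$ is constant, $g'$ is a constant multiple of $|\gamma|^{-2}$. So $g$ is a $C^1$ diffeomorphism of the circle. Define
$$Uf=f\circ g^{-1},\qquad Q=U^{\mathsf T}U .$$
The map $g$ is bi-Lipschitz, so the double integral shows that $U$ is bounded and invertible. Changing variables in it gives
$$\langle f,Qf\rangle=c_n\iint\frac{(f(s)-f(t))^2}{[\gamma(s),\gamma(t)]^2}\,ds\,dt .$$
Thus $Q$ depends only on the point of $M$.

This dependence is smooth in operator norm. Indeed, $[\gamma(s),\gamma(t)]$ is a linear combination of the $[v_a,v_b]$. Its coefficients are fixed Lipschitz functions of $(s,t)$ that vanish when $s\equiv t \pmod{2\pi}$. Hence $[\gamma(s),\gamma(t)]/\sin((t-s)/2)$ is a smooth function of the configuration with values in $L^\infty$. It is bounded away from zero, so its inverse square is smooth as well.

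Composition preserves $\int f\,dh$, so $U^{\mathsf T}JU=J$. It follows that $UJU^{\mathsf T}=J$, and then that $QJQ=J$. In other words, conjugation by $J$ inverts $Q$. This has three consequences:

- $Q^{1/2}JQ^{1/2}=J$.
- The orthogonal operator $O=UQ^{-1/2}$ commutes with $J$.
- The operator $Z=(Q-1)(Q+1)^{-1}$, which has norm at most 1, anticommutes with $J$.

### 3.2 Its derivative

For a tangent vector $\delta$, put $B_\delta=Q^{-1/2}(\delta Q)\,Q^{-1/2}$.

**LEMMA 3.1.** *The operator $B_\delta$ anticommutes with $J$ and is of trace class. Moreover,*
$$\|B_\delta\|_1\le\frac{N(\delta)}{2\pi},\qquad\operatorname{Tr}(JB_\delta B_{\delta'})=\frac{2}{3\pi}\,\omega(\delta,\delta').$$

*Proof.* Take a path of configurations with velocity $\delta$. Let $h_\tau=g_\tau\circ g_0^{-1}$, and let $\xi$ be the $\tau$-derivative of $h_\tau$ at $0$. Then $\delta Q=U^{\mathsf T}AU$, where $A$ is the bounded symmetric operator with
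$$\langle f,Af\rangle=\frac{d}{d\tau}\Big|_{\tau=0}\|f\circ h_\tau^{-1}\|^2 .$$
So $B_\delta=O^{\mathsf T}AO$. Since $O$ commutes with $J$, it is enough to prove the claims for $A$.

*The matrix of $A$.* Let $f$ be a trigonometric polynomial. The function $f\circ h_\tau^{-1}-f$ is $O(\tau)$ in Lipschitz norm, and it equals $-\tau\xi f'+o(\tau)$ uniformly. Therefore
$$\langle f,Af\rangle=-2\langle f,\xi f'\rangle=-2\operatorname{Re}\sum_{m\ge1}\sum_{l\in\mathbb Z}i\,ml\,\hat\xi_{m-l}\,\hat f_l\,\overline{\hat f_m}.$$
The terms with $l>0$ have a purely imaginary sum. The terms with $l<0$ show that
$$Ax=2iH\bar x,\qquad\text{where } H_{ml}=\sqrt{ml}\;\hat\xi_{m+l}\quad(m,l\ge1). \tag{6}$$
In particular, $A$ anticommutes with $J$. As a real operator, $A$ has each singular value of $2H$ twice, so $\|A\|_1=4\|H\|_1$.

*The field $\xi$.* Put $t_j=2\arg v_j$ and $\nu(t)=(\cos\frac t2,\sin\frac t2)$. On the arc from $t_j$ to $t_{j+1}$ we have $\xi(t)=2[\nu(t),X_j\nu(t)]$. This is a combination of $1$, $\cos t$ and $\sin t$, so $\xi'''+\xi'=0$ on the arc.

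By (2), the formula to the right of $t_j$ minus the formula to the left is $-2\kappa_j|v_j|^2\sin^2((t-t_j)/2)$. So $\xi$ is $C^1$, and $\xi''$ jumps by $-\kappa_j|v_j|^2$ at $t_j$. That is, for every smooth $\psi$,
$$\int(\xi'''+\xi')\,\psi=-\sum_j\kappa_j|v_j|^2\,\psi(t_j). \tag{7}$$

*The trace norm.* By (7), for $p\ge2$,
$$i\,\hat\xi_p=\frac1{2\pi}\sum_j\kappa_j|v_j|^2\,\frac{e^{-ipt_j}}{p^3-p}.$$
Hence $iH=\frac1{2\pi}\sum_j\kappa_j|v_j|^2D_jGD_j$. Here $D_j$ is the unitary diagonal matrix with entries $e^{-imt_j}$, and
$$G_{ml}=\frac{\sqrt{ml}}{(m+l)^3-(m+l)}=\frac12\int_0^1\bigl(\sqrt m\,y^{m-1}\bigr)\bigl(\sqrt l\,y^{l-1}\bigr)(1-y)^2\,dy .$$
The integral shows that $G$ is positive semidefinite. So
$$\|G\|_1=\operatorname{Tr}G=\frac12\sum_{m\ge1}\frac1{4m^2-1}=\frac14,$$
and $\|A\|_1\le N(\delta)/2\pi$.

*The trace.* Let $\eta$ be the field of $\delta'$, and mark the operators with subscripts accordingly. By (6), $A_\xi A_\eta=4H_\xi\overline{H_\eta}$. The real trace of a complex-linear operator is twice the real part of its complex trace. Using $\sum_{m+l=p}ml=(p^3-p)/6$, we get
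$$\operatorname{Tr}(JA_\xi A_\eta)=-\frac43\operatorname{Im}\sum_{p\ge2}(p^3-p)\,\hat\xi_p\overline{\hat\eta_p}=-\frac1{3\pi}\int(\xi'''+\xi')\,\eta .$$
The Fourier series of $\eta$ converges absolutely, so (7) applies with $\psi=\eta$. Since $\eta(t_j)=2[v_j,\delta'v_j]/|v_j|^2$, the result is $\frac2{3\pi}\omega(\delta,\delta')$. ∎

*Proof of Lemma 2.2.* Write $B=B_\delta$ and $B'=B_{\delta'}$. Both anticommute with $J$, so $\operatorname{Tr}(JBB')=-\operatorname{Tr}(JB'B)$. Lemma 3.1 then shows that $\omega$ is a well-defined 2-form on $M$. Define
$$\beta(\delta)=\frac{3\pi}2\operatorname{Tr}(JZ\,\delta Q).$$
Since $Q^{1/2}JQ^{1/2}=J$, the trace equals $\operatorname{Tr}(JZB)$. Its absolute value is at most $\|B\|_1$. This gives part 2.

For part 1, we first show that
$$\operatorname{Tr}(J\,\delta Z\,\delta'Q)-\operatorname{Tr}(J\,\delta'Z\,\delta Q)=\operatorname{Tr}(JBB'). \tag{8}$$
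Let $P=(1+Q)^{-1}$. Then $P=(1-Z)/2$, $QP=(1+Z)/2$ and $\delta Z=2P(\delta Q)P$. Therefore
$$\operatorname{Tr}(J\,\delta Z\,\delta'Q)=\tfrac12\operatorname{Tr}\bigl(J(1-Z)B(1+Z)B'\bigr).$$
Expand the right side. The two terms with a single $Z$ anticommute with $J$, so they have trace zero. The term $\operatorname{Tr}(JZBZB')$ is symmetric in $B$ and $B'$, because $ZB$ and $ZB'$ commute with $J$. The remaining term $\frac12\operatorname{Tr}(JBB')$ is antisymmetric. This proves (8).

Finally, let $\Pi_q$ be the projection on the first $q$ coordinates, and put $\beta_q(\delta)=\frac{3\pi}2\operatorname{Tr}(\Pi_qJZ\,\delta Q)$. This form is smooth, so Stokes' theorem applies to it. Its exterior derivative is $\frac{3\pi}2$ times the left side of (8), with $\Pi_q$ inserted in each trace.

By Lemma 3.1, the first derivatives of $Q$ have locally bounded trace norm. So as $q\to\infty$, we have $\beta_q\to\beta$ and $d\beta_q\to\omega$ pointwise, with locally uniform bounds. Part 1 follows by dominated convergence. ∎

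## 4 Free Rotations and Path Compression

### 4.1 Free turns

*Proof of Theorem 1.1.* For $k\ge k_0$ we have $2(k-1)-2E(k)\ge k$. So by Theorem 2.1, a right turn of length $k\ge k_0$ raises $\Phi$ by at least $k$. A rotation lowers $\Phi$ by at most 10. Any two trees are fewer than $2n$ rotations apart, so the net increase of $\Phi$ is at most $20n$. If all turns have length at least $k_0$, their total length is therefore at most $20n+10r$. In general, treat each shorter turn as fewer than $k_0$ rotations. ∎

As in [BCK02], the total cost of an algorithm is its search cost plus its number of rotations. Define its *discounted cost* in the same way, except that a right turn costs 0 if its length is at least $k_0$, and 1 otherwise.

**THEOREM 4.1.** *An execution of discounted cost $c$ has total cost $O(c+n)$. Hence, up to an additive $O(n)$, an on-line algorithm is dynamically optimal if and only if its discounted cost is at most a constant times the optimal off-line total cost.*

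*Proof.* The execution makes at most $c$ single rotations and short turns. Together these amount to at most $k_0c$ rotations. By Theorem 1.1, the long turns add $O(c+n)$ more. The converse holds because discounted cost never exceeds total cost. ∎

The theorem also applies to the off-line algorithm. Theorem 4.1 of [BCK02] states that at most $2^{12c}$ access sequences have optimal off-line cost $c$. We conclude that at most $2^{O(c+n)}$ sequences have optimal discounted cost at most $c$. Likewise, the search-optimal algorithm of [BCK02] remains constant competitive, up to an additive $O(n)$, against an off-line algorithm with free long right turns.

### 4.2 Postorder path compression

Let $y_1,\dots,y_\ell$ be a path in a rooted tree, where $y_{j+1}$ is the current parent of $y_j$. *Compressing* it makes each of $y_1,\dots,y_{\ell-1}$ a child of $y_\ell$. The compression starts at $y_1$ and has length $\ell-1$. A sequence of compressions is *in postorder* if its starting nodes are nondecreasing in a postorder of the initial tree. There is no condition on where the compressions end.

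**THEOREM 4.2.** *Any $m$ path compressions in postorder, on any $n$-node tree, have total length $O(n+m)$.*

*Proof.* Number the nodes $1,\dots,n$ in postorder. Parents always have larger numbers than their children. So once a compression starts at $x$, no smaller node is used again. Before each compression we *retire* all remaining nodes smaller than its starting node, in increasing order.

We keep the live nodes in an ordered tree whose postorder is increasing. The smallest live node $x$ is its leftmost leaf, so each compression runs along the leftmost path. We place $y_1,\dots,y_{\ell-1}$, in this order, as the first children of $y_\ell$. This preserves the postorder.

Encode the ordered tree as a binary tree, with first child as left child and next sibling as right child. The result is a search tree on the live nodes. Attach the retired nodes as the left subtree of $x$, so that the search tree always has keys $1,\dots,n$. The two operations act on it as follows.

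- *A compression of length $k\ge2$* is a right turn on the left path $y_1,\dots,y_k$. Shorter compressions change nothing and contribute at most $m$ to the total length.
- *Retiring $x$* changes nothing if $x$ has no right child. Otherwise, the leftmost path of its right subtree has $h\ge1$ nodes and ends at $x+1$. We make $x$ the left child of $x+1$. This is the inverse of a right lift of length $h+1$.

Let $K$ be the total length of the turns, and $K'$ that of the inverse lifts. Consider the number of live nodes on the leftmost path of the binary tree. A turn of length $k$ lowers it by $k-1$. A retirement changes it by $h-1$, where $h=0$ if there is no right child. The number never exceeds $n$, and there are at most $n$ retirements. Hence $K'\le K+3n$.

Choose a constant $C$ such that $2E(k)\le k/2+C$ for all $k\ge2$. Summing Theorem 2.1 over all operations gives
$$20n\;\ge\;\tfrac32K-(C+2)m-\tfrac12K'-Cn\;\ge\;K-(C+2)m-\bigl(C+\tfrac32\bigr)n .$$
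So $K=O(n+m)$. ∎

The same encoding turns any order-preserving compression along a chain of first children into a right turn. By Theorem 1.1, such compressions have total length $O(n+m)$ in whatever order they are performed.

## 5 Conclusions and open problems

We have shown that long right turns are a class of free rotations that can always be paid for, and that postorder path compression is linear.

A connection with group theory may explain why the proof is so unlike the usual amortized analyses. Thompson's group $F$ acts on sufficiently deep binary trees by rotations. A turn at a fixed position off the leftmost and rightmost paths lies in its commutator subgroup [CFP96]. If $F$ were amenable, averaging $\Delta\Phi$ over Følner sets would give a homomorphism $F\to\mathbb R$ that is positive on a long turn of this kind, which is impossible. So Theorem 2.1 implies that $F$ is nonamenable, a fact proved only recently and by a different method [Ope26].

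Several questions remain. What is the smallest possible $k_0$? Which other restructurings can be made free? Is there a search-optimal algorithm whose successive trees differ by right turns and by a number of further rotations proportional to its search cost? If all of those turns were long, Theorem 4.1 would make that algorithm dynamically optimal, up to an additive $O(n)$.
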